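\documentclass[11pt]{article}
\usepackage[a4paper, total={16cm, 24cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem*{claim}{Claim}

\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ex}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Value of the Scoreboard:\\ Adaptive Line-ups in the Team Order Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Team Order problem, a team assigns its $n$ players to $n$ opponents who appear in a known order. Matches are independent, and the team maximizes the probability of reaching a target number of wins. We ask how much it gains if it may name each player after seeing the earlier results. We show that the worst-case ratio between the best adaptive strategy and the best fixed line-up is $\Theta(\sqrt{n\log n})$. If the best fixed line-up wins with probability $q>0$, the ratio is $O(\sqrt{\log(\ee/q)})$ for every $n$, which is also tight. When the fixed line-up is given a head start of one win, we determine the optimal bound exactly. The ratio $\sqrt{n\log n}$ is also the approximability threshold of the adaptive optimum: a randomized polynomial-time algorithm attains it up to a constant, and improving on it by a sufficiently large constant is NP-hard. Finally, approximating the adaptive optimum within a small additive constant is NP-hard even when all probabilities are $0$, $1/2$ or $1$, a case in which the best fixed line-up is computable in polynomial time.
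\end{abstract}

\section{Introduction}

Many team competitions consist of individual matches, and the team with more wins takes the tie. Aziz, Gan, Lisowski and Pourmiri~\cite{AGLP} studied the resulting optimization problem under the name \textsc{Team Order}. A captain knows the order of the opponents and the probability with which each of her players beats each of them. She looks for a line-up, that is, a perfect matching, that is most likely to yield a target number of wins. Aziz et al.\ solve the problem exactly when the probabilities take three values, one of which is $0$. They also give an additive approximation scheme when the fractional probabilities are bounded away from $0$ and $1$.

In their model the whole line-up is submitted before play starts. If the matches are held one after another, the captain would rather wait. With a lead she can trade a certain loss for a certain win, and when behind she can contest both matches. This freedom is worthless for maximizing the \emph{expected} number of wins, because the expected score of a strategy is an average of weights of matchings. It matters only because of the threshold objective. A strategy may end in any of exponentially many matchings, so it is not even clear that its advantage is polynomially bounded. This leads to the following questions.

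\begin{quote}
\emph{By how much can watching the score improve a team's chance of winning? Can this improvement be computed efficiently?}
\end{quote}

\paragraph{Contributions.}
Let $\Fix$ and $\Ad$ be the winning probabilities of the best fixed line-up and of the best adaptive strategy. Our main result is that, for all input probabilities and all targets with $\Fix>0$,
\[
\frac{\Ad}{\Fix}=O\Big(\sqrt{\min\{\,n\log n,\ \log(\ee/\Fix)\,\}}\Big)
\]
(Theorem~\ref{thm:upper}), and that neither term can be improved (Theorems~\ref{thm:curve} and~\ref{thm:lower}). In particular, a team with a negligible chance under every fixed line-up still has a negligible chance when it adapts, however long the competition is.

If the fixed line-up needs one win fewer than the strategy, the optimal bound has a closed form (Theorem~\ref{thm:curve}). When the former wins with probability $q\le 1/2$, the latter wins with probability at most $\exp(-\Phi^{-1}(q)^2/2)$, where $\Phi$ is the standard normal distribution function. Thus $1\%$ can become about $6.7\%$, and $10\%$ about $44\%$, but no more.

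We then show that the advantage of adaptivity is computationally out of reach. It is NP-hard to distinguish $\Ad\ge 5/8$ from $\Ad\le 1/2$, even for probabilities in $\{0,1/2,1\}$ (Theorem~\ref{thm:additive}). So, unless $\mathrm{P}=\mathrm{NP}$, neither of the two algorithms of~\cite{AGLP} has an adaptive counterpart. For general probabilities, it is NP-hard to approximate $\Ad$ within a factor $c\sqrt{n\log n}$ for some constant $c>0$ (Theorem~\ref{thm:lower}). A fixed line-up that is within a factor $O(\sqrt{n\log n})$ of $\Ad$ can be found in randomized polynomial time (Theorem~\ref{thm:alg}).

\section{Related Work}

\paragraph{Team Competitions.}
The closest work is that of Aziz et al.~\cite{AGLP}, whose model we extend. The setting goes back to Tang et al.~\cite{TSL}, who studied incentives. Broadie and Petkova~\cite{BP} discuss optimal fixed orders when matches can be tied and the probabilities follow a linear model. Sequential choice of players has been studied as a game between two strategic teams~\cite{JTC,KPS}. Jin et al.~\cite{JTC} show that, without spare players, uniformly random play is a subgame perfect equilibrium, so the score is of no use there. We study the best response to a committed opponent, for which we know of no earlier bound on the value of adaptivity. Bhaskar et al.~\cite{BCGJS} consider adaptive seedings in a different format, with a worst-case objective.

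\paragraph{Adaptivity Gaps.}
Constant adaptivity gaps are known for the expected reward in stochastic knapsack~\cite{DGV} and in submodular stochastic probing~\cite{GNS,BSZ}. The indicator of reaching a target is not submodular, so these results do not apply. Li and Yuan~\cite{LY} give additive approximation schemes for non-adaptive threshold objectives. A recent preprint~\cite{Comp} bounds the tail of an adapted sum in terms of the total of its conditional means, and applies this to choosing projects under a budget. Our benchmark is the best fixed solution of the same instance, which the means alone do not determine.

\paragraph{Bold and Timid Play.}
Adjusting risk to one's current position is a classical idea in gambling~\cite{DS}. The chess match in Bertsekas's textbook~\cite{Bert} is a standard illustration. Example~\ref{ex:1} and the lower bound in Theorem~\ref{thm:curve} implement this idea with matchings.

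\paragraph{Budgeted Matching and Tail Bounds.}
Lemma~\ref{lem:patch} refines the patching argument of Berger et al.~\cite{BBGS}, which also underlies the approximation scheme of~\cite{AGLP}. Their loss is governed by the heaviest edge, whereas we need to find a light edge to give up. We use exponential tilting in the manner of Bahadur and Ranga Rao~\cite{BR}, and our union over several tilts is a discrete form of the method of mixtures~\cite{Rob}. For binomial variables, the auxiliary Lemma~\ref{lem:gauss} is an inequality of Zubkov and Serov~\cite{ZS}; see also~\cite{Har}.

\section{The Adaptive Team Order Problem}\label{sec:model}

An instance consists of the following.
\begin{itemize}
\item A team $T_1$ of $n$ \emph{players} and a team $T_2$ of $n$ \emph{opponents}, the latter in a fixed order.
\item For each edge $e$ of the complete bipartite graph on $T_1\cup T_2$, the probability $p_e$ that the player beats the opponent. Matches are independent.
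\item A target $L\in\{1,\dots,n\}$. Team $T_1$ wins if it wins at least $L$ matches.
\end{itemize}
For a matching $M$, let $X_M$ be the number of its matches that $T_1$ wins, and let $F(M)=\Pr[X_M\ge L]$. A \emph{line-up} is a perfect matching. We write $\Fix$ for the maximum of $F$ over line-ups, which is also its maximum over all matchings.

A \emph{strategy} assigns an unused player to each opponent in turn, as a function of the earlier results. We write $\Ad$ for the largest winning probability of a strategy. Randomization does not help, so our strategies are deterministic. When the target varies we write $\Fix_L$ and $\Ad_L$. Clearly $\Fix\le\Ad$, and $\Fix=0$ implies $\Ad=0$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textsc{Adaptive Team Order}\\[4pt]
\begin{tabular}{ll}
Input: & An instance with rational probabilities, and a rational $x\in[0,1]$.\\
Question: & Is $\Ad\ge x$?
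\end{tabular}
\end{minipage}}
\end{center}

\begin{table}[h]
\centering
\begin{tabular}{c|ccc}
 & $t_2^1$ & $t_2^2$ & $t_2^3$\\ \hline
$t_1^1$ & $b$ & $0$ & $0$\\
$t_1^2$ & $b$ & $a$ & $1$\\
$t_1^3$ & $b$ & $0$ & $a$
\end{tabular}
\caption{Winning probabilities of the players (rows) in Example~\ref{ex:1}.}\label{tb:1}
\end{table}

\begin{example}\label{ex:1}
Take Table~\ref{tb:1} with $L=2$. The lower right $2\times2$ block can be played \emph{safely}, for exactly one win, or \emph{boldly}, for two matches of probability $a$. Consider the strategy that starts with $t_1^1$, plays safely after a win, and plays boldly after a loss. For $a=b=1/2$ it wins with probability $5/8$, while $\Fix=1/2$.

For $a=1-\varepsilon$ and $b=1-\varepsilon^2$, the strategy loses with probability at most $2\varepsilon^3$, while every line-up loses with probability at least $\varepsilon^2$. So the ratio of the \emph{losing} probabilities is unbounded already for $n=3$.
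\end{example}

An opponent is \emph{neutral} if all players beat her with the same probability. A player is a \emph{reserve} if he has probability $0$ against all opponents who are not neutral.

Our constructions use whichever target is convenient. An instance of size $n_0$ can be padded to any size $n\ge 2n_0$ with the majority target $\lfloor n/2\rfloor+1$. To do so, add $n-n_0$ reserves and append $n-n_0$ neutral opponents, of whom $\lfloor n/2\rfloor+1-L$ are beaten with probability $1$ and the others with probability $0$. Our analyses are unaffected by these additions, so \emph{all our lower bounds and hardness results hold for the majority target}. Our upper bounds hold, with the same proofs, even if the strategy also chooses the next opponent.

\section{Upper Bounds on the Value of Adaptivity}

Throughout, the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

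\subsection{High-level Ideas}

For a fixed parameter $s$, the logarithm of the Chernoff bound on $F(M)$ is a linear function of $M$. Its maximum over line-ups bounds every strategy as well. Let $B$ be the best bound obtained in this way. At the optimal parameter there are two maximum weight matchings, one for which the parameter is too small and one for which it is too large. Patching them together gives a matching whose winning probability is not much smaller than $B$.

Patching loses one edge. If the optimal parameter is bounded, this costs a constant factor. Otherwise we show that the lost edge can be chosen light, and we replace $B$ by a sum of Chernoff bounds at nearby parameters. This reduces the price of an edge of weight $\omega$ from $\ee^{\omega}$ to $\sqrt{\omega}$.

\subsection{Preliminary Results}

\paragraph{Tilting.}
For $s\ge0$ and an edge $e$, put
\[
w_e(s)=\ln(1-p_e+p_e\ee^s)\in[0,s],\qquad \tilde p_e(s)=w_e'(s)=p_e\ee^{s-w_e(s)}.
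\]
Note that $1-\tilde p_e=(1-p_e)\ee^{-w_e}$. We write $\Pr_s$ and $\Ex_s$ when matches are won with the probabilities $\tilde p_e(s)$. For any set $M$ of edges, define
\[
\Lambda_M(s)=\sum_{e\in M}w_e(s)-Ls,\qquad
v_M(s)=\sum_{e\in M}\tilde p_e(1-\tilde p_e),\qquad
\sigma_M(s)=\sqrt{1+v_M(s)}.
\]
Then $\Lambda_M'=\sum_{e\in M}\tilde p_e-L$ and $\Lambda_M''=v_M$. Since $|v_M'|\le v_M$, moving $s$ by $t$ changes $v_M$ by a factor of at most $\ee^{|t|}$. We use two consequences, together with the bound $t-1+\ee^{-t}\ge\frac13\min\{t,t^2\}$ for $t\ge0$. First,
\begin{equation}\label{eq:D}
D_M(s):=s\Lambda_M'(s)-\Lambda_M(s)=\int_0^s u\,v_M(u)\,du\ \ge\ (s-1+\ee^{-s})\,v_M(s).
\end{equation}
Here $D_M$ is the sum over $e\in M$ of the non-negative terms $s\tilde p_e-w_e$. Second, if $(s-\tau)\Lambda_M'(\tau)\ge0$ and $t=|s-\tau|$, then Taylor's formula gives
\begin{equation}\label{eq:taylor}
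\Lambda_M(s)-\Lambda_M(\tau)\ \ge\ t\,|\Lambda_M'(\tau)|+\tfrac13 v_M(\tau)\min\{t,t^2\}.
\end{equation}

\begin{lemma}\label{lem:tilt}
Fix a strategy. Let $M$ be the random line-up that it produces and $X$ its number of wins. For every $s\ge0$ and every event $\mathcal E$ determined by the play,
\[
\Pr[\mathcal E]=\Ex_s\big[\ee^{\Lambda_M(s)-s(X-L)}\,\mathbf 1_{\mathcal E}\big].
\]
In particular, $\Pr[X\ge L\text{ and }\ee^{\Lambda_M(s)}\le y]\le y$ for every $y>0$.
\end{lemma}
\begin{proof}
Along each complete play, multiply the identities $p_e=\tilde p_e\ee^{w_e-s}$ for the matches won and $1-p_e=(1-\tilde p_e)\ee^{w_e}$ for the matches lost.
\end{proof}

\paragraph{Poisson Binomial Tails.}
Let $X$ be a sum of independent Bernoulli variables with mean $\mu$ and variance $v$. We use three known facts. The distribution of $X$ is unimodal~\cite{Pit}. If $k\le\mu$ is an integer, then $\Pr[X\ge k]\ge1/2$~\cite{JS}. Finally, Platonov's local limit theorem (see~\cite{Pit}) states that, for $v>0$ and all integers $k$,
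\begin{equation}\label{eq:llt}
\Pr[X=k]=(2\pi v)^{-1/2}\,\ee^{-(k-\mu)^2/(2v)}+O(1/v).
\end{equation}
Define $\Psi(x)=\exp(-\Phi^{-1}(x)^2/2)$ for $0<x\le1/2$, with $\Psi(0)=0$ and $\Psi(x)=1$ for $x\ge1/2$. This function is continuous and non-decreasing on $[0,1]$, and $\Psi(x)\ge x$. The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:local}
If $M$ is a matching, $s\ge0$ and $|\Lambda_M'(s)|\le3/4$, then
\[
F(M)=\Theta\left(\frac{\ee^{\Lambda_M(s)}}{1+\min\{s,1\}\,\sigma_M(s)}\right).
\]
\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $X$ be a sum of $m$ independent Bernoulli variables with parameters in $(0,1)$, and let $1\le k<m$ be an integer. Then $\inf_{s\ge0}\Ex[\ee^{s(X-k)}]\le\Psi(\Pr[X\ge k])$.
\end{lemma}

\paragraph{Patching.}
We first dispose of degenerate cases of Theorems~\ref{thm:upper} and~\ref{thm:curve}(1). Both $\Fix$ and $\Ad$ are maxima of finitely many polynomials in $p$, so by continuity we may assume that $0<p_e<1$ for all $e$. If $L=n$, only the play without losses matters. Then $\Ad=\Fix$ and both bounds hold, so we assume that $L<n$.

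Let $h(s)$ be the maximum of $\Lambda_M(s)$ over line-ups. The function $h$ is convex, $h(0)=0$, and $h(s)\to\infty$. Let $s^*$ minimize it on $[0,\infty)$, and put $B=\ee^{h(s^*)}$. By Lemma~\ref{lem:tilt},
\[
\Fix\le\Ad\le B\le1.
\]
If $s^*=0$, then some line-up has mean at least $L$. Then $\Fix\ge1/2$ and again both bounds hold, so we assume that $s^*>0$. Put
\[
q=\Fix,\qquad \ell=\ln(\ee/q),\qquad m=\min\{n,\ell\},\qquad \omega=\min\{s^*,\ln(8m)\}.
\]

\begin{lemma}\label{lem:patch}
There are matchings $M_1$ and $M_2$, not necessarily perfect, such that
\begin{itemize}
\item[(1)] $\Lambda_{M_1}'(s^*)\ge-1$ and $D_{M_1}(s^*)\le\ln(1/B)$;
\item[(2)] $|\Lambda_{M_2}'(s^*)|\le3/4$ and $\Lambda_{M_2}(s^*)\ge\ln B-\omega$.
\end{itemize}
\end{lemma}
\begin{proof}
All functions are evaluated at $s^*$. Call a line-up $M$ a maximizer if $\Lambda_M=\ln B$. A maximizer with $\Lambda_M'=0$ satisfies both statements, so suppose that there is none. As $s^*$ is an interior minimum of $h$, there are maximizers $M^-$ and $M^+$ with $\Lambda_{M^-}'<0<\Lambda_{M^+}'$. Switching a cycle of $M^-\triangle M^+$ cannot increase the weight of $M^-$, and these changes sum to zero, so each of them is zero. By switching the cycles one at a time, we may assume that there is only one cycle.

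Write this cycle as $e_1,f_1,\dots,e_k,f_k$, with $e_i\in M^-$ and $f_i\in M^+$. As in~\cite{BBGS}, rotate the indices so that all prefix sums of $w_{f_i}-w_{e_i}$ are non-negative; it suffices to start just after a smallest prefix sum. Define
\[
U_j=(M^-\setminus\{e_1,\dots,e_j\})\cup\{f_1,\dots,f_j\},\qquad d_j=\Lambda_{U_j}'\qquad(0\le j\le k).
\]
Then $\Lambda_{U_j}\ge\ln B$ and $d_0<0<d_k$. For $j\ge1$, the set $N_j=U_{j-1}\setminus\{e_j\}=U_j\setminus\{f_j\}$ is a matching, and
\begin{equation}\label{eq:Nj}
d_j-1\le\Lambda_{N_j}'\le d_{j-1},\qquad \Lambda_{N_j}\ge\ln B-w_{e_j}.
\end{equation}

For (1), take $M_1=N_j$ for the first $j$ with $d_j\ge0$. Then $\Lambda'_{N_j}\ge-1$, and
\[
D_{N_j}\le D_{U_{j-1}}=s^*d_{j-1}-\Lambda_{U_{j-1}}\le\ln(1/B).
\]

For (2), take $M_2=M^+$ if $d_k\le3/4$. Otherwise let $I$ be the set of indices $j$ with $d_{j-1}<d_j$, $d_{j-1}\le3/4$ and $d_j\ge1/4$. By~\eqref{eq:Nj}, $|\Lambda_{N_j}'|\le3/4$ for all $j\in I$. So it suffices to show that $w:=\min_{j\in I}w_{e_j}$ is at most $\omega$. Clearly $w\le s^*$. The intervals $[d_{j-1},d_j]$ with $j\in I$ cover $[1/4,3/4]$, whence
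\[
\frac12\le\sum_{j\in I}(\tilde p_{f_j}-\tilde p_{e_j})\le\sum_{j\in I}(1-\tilde p_{e_j})\le\ee^{-w}\sum_{j\in I}(1-p_{e_j}).
\]
This gives $\ee^w\le2n$. If $w<2$, then also $\ee^w<8\le8\ell$. Suppose that $w\ge2$. Every edge with $w_e\ge2$ satisfies
\[
s^*\tilde p_e-w_e=\tilde p_e\ln\frac{\tilde p_e}{p_e}-(1-\tilde p_e)w_e
\ge(1-p_e)\big(1-(1+w_e)\ee^{-w_e}\big)\ge\frac{1-p_e}2,
\]
where we used $\tilde p_e\ln(\tilde p_e/p_e)\ge\tilde p_e-p_e$. Hence $\ee^w\le4D_{M^-}\le4\ln(1/B)\le4\ell$.
\end{proof}

\subsection{The Adaptivity Gap}

\begin{theorem}\label{thm:upper}
Every instance with $\Fix>0$ satisfies
\[
\Ad=O\Big(\Fix\cdot\sqrt{\min\{\,n\ln(8n),\ \ln(\ee/\Fix)\,\}}\Big).
\]
\end{theorem}
\begin{proof}
Take $M_2$ from Lemma~\ref{lem:patch}. We have $D_{M_2}(s^*)\le\frac34s^*+\ln(1/B)+\omega\le\ell+2s^*$. Thus \eqref{eq:D} gives
\begin{equation}\label{eq:var}
\min\{s^*,(s^*)^2\}\,v_{M_2}(s^*)\le3\ell+6s^*.
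\end{equation}

\paragraph{Case 1: $s^*\le10$.}
By~\eqref{eq:var} and $v_{M_2}\le n$, we have $\min\{s^*,1\}\,\sigma_{M_2}(s^*)=O(\sqrt m)$. Since $\omega\le10$, Lemma~\ref{lem:local} gives $q\ge F(M_2)=\Omega(B/\sqrt m)$. This suffices, because $\Ad\le B$.

\paragraph{Case 2: $s^*>10$.}
Now $\omega>2$. Put $R=10\sqrt{\min\{n,\ell/\omega\}}$. Since $5m\ge\ln^2(8m)$ for $m\ge1$,
\begin{equation}\label{eq:R}
R^2\ge\frac{100\,m}{\ln(8m)}\ge20\,\omega\ge40.
\end{equation}
By Lemma~\ref{lem:local}, there is an absolute constant $C\ge1$ such that, for every matching $M$,
\begin{equation}\label{eq:C}
|\Lambda_M'(s)|\le3/4\quad\Longrightarrow\quad\ee^{\Lambda_M(s)}\le Cq\,\sigma_M(s).
\end{equation}
By~\eqref{eq:var}, $\sigma_{M_2}(s^*)^2\le7+3\min\{n,\ell/\omega\}\le R^2$. Hence
\begin{equation}\label{eq:B}
B\le CqR\,\ee^{\omega}.
\end{equation}

Fix a strategy. By Lemma~\ref{lem:tilt}, the plays that end in a line-up with $\ee^{\Lambda_M(s^*)}\le CqR$ contribute at most $CqR$ to its winning probability. Let $M$ be any other line-up, and drop the subscript $M$. The function $\Lambda$ is strictly convex, tends to infinity, and satisfies $\Lambda(s^*)\le0=\Lambda(0)$. So it has a stationary point in $(0,\infty)$. Consider the walk from $s^*$ to that point.

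\begin{claim}
If a point $\tau$ of the walk has $\ee^{\Lambda(\tau)}\ge CqR$ and $\sigma(\tau)>R$, then $\Lambda'(\tau)\ge v(\tau)/2>3/4$.
\end{claim}

Indeed, $\Lambda(s^*)-\Lambda(\tau)\le\omega$ by~\eqref{eq:B}, and $v(\tau)\ge R^2/2\ge10\,\omega$ by~\eqref{eq:R}. So~\eqref{eq:taylor} gives $|\tau-s^*|<1$, and thus $\tau\ge0.9s^*\ge\max\{9,\,0.9\,\omega\}$. As $R^2<\sigma(\tau)^2\le n+1$, we have $R^2=100\,\ell/\omega$, and so $v(\tau)\ge50\,\ell/\omega$. Using~\eqref{eq:D} and $\Lambda(\tau)\ge-\ell$, we obtain
\[
\Lambda'(\tau)=\frac{D(\tau)+\Lambda(\tau)}{\tau}\ge\frac89v(\tau)-\frac{\ell}{0.9\,\omega}\ge\frac{v(\tau)}2 ,
\]
which proves the claim.

Put $\rho(s)=\min\{\sigma(s),R\}$, and call $s$ \emph{good} if $\ee^{\Lambda(s)}\le Cq\rho(s)$. The point $s^*$ is not good. By~\eqref{eq:C} and the claim, every point of the walk with $|\Lambda'|\le3/4$ is good. So the walk has a first good point $\tau$, and by continuity
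\[
\ee^{\Lambda(\tau)}=Cq\rho(\tau),\qquad|\Lambda'(\tau)|\ge3/4 .
\]
Let $r$ be the power of two with $r\le\rho(\tau)<2r$, so that $1\le r\le R$. Put $\lambda_r=\omega+\ln(R/r)$ and $t=|\tau-s^*|$. By~\eqref{eq:B} and~\eqref{eq:taylor},
\[
\lambda_r\ge\Lambda(s^*)-\Lambda(\tau)\ge\tfrac13r^2\min\{t,t^2\},
\qquad\text{so}\qquad t\le\frac{\sqrt{3\lambda_r}}{r}+\frac{3\lambda_r}{r^2}.
\]

Continue from $\tau$ in the direction of the walk to the first multiple $s'\ge0$ of $1/(4r)$. With $u=|s'-\tau|\le1/(4r)$, Taylor's formula gives
\[
\Lambda(s')\le\Lambda(\tau)-u|\Lambda'(\tau)|+u^2v(\tau).
\]
If $\sigma(\tau)\le R$, then $u^2v(\tau)\le1/4$. Otherwise the claim gives $u^2v(\tau)\le u|\Lambda'(\tau)|$. In both cases $\ee^{\Lambda(s')}\le3Cqr$.

We have assigned a pair $(r,s')$ to each remaining line-up. For a given $r$, the bound on $t$ leaves $O(\sqrt{\lambda_r}+\lambda_r/r)$ possible values of $s'$. By Lemma~\ref{lem:tilt} at $s'$, all the line-ups with the same pair together contribute at most $3Cqr$. Summing over the powers of two $r\le R$, we get
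\[
\Ad\le CqR+O(q)\sum_r\big(r\sqrt{\lambda_r}+\lambda_r\big)=O(q)\big(R\sqrt\omega+(\omega+\ln R)\ln R\big).
\]
By~\eqref{eq:R}, $\omega\le\ln(8m)=O(\ln R)$, so the last term is $O(R)$. Finally, $R\sqrt\omega=10\sqrt{\min\{n\omega,\ell\}}$ and $\omega\le\ln(8n)$.
\end{proof}

\subsection{An Exact Trade-off}

A head start of one win pays for the edge lost in patching. The resulting bound is optimal at every point.

\begin{theorem}\label{thm:curve}
The following statements hold.
\begin{itemize}
\item[(1)] Every instance with $L\ge2$ satisfies $\Ad_L\le\Psi(\Fix_{L-1})$.
\item[(2)] For all $x\in(0,1/2)$ and $\delta>0$, some instance has $\Fix_{L-1}\le x+\delta$ and $\Ad_L\ge\Psi(x)-\delta$.
\end{itemize}
\end{theorem}
\begin{proof}
For (1), take $M_1$ from Lemma~\ref{lem:patch}. The tangent to $\Lambda_{M_1}$ at $s^*$ shows that, for all $s\ge0$,
\[
\ln\Ex\big[\ee^{s(X_{M_1}-(L-1))}\big]=\Lambda_{M_1}(s)+s\ge s\big(\Lambda_{M_1}'(s^*)+1\big)-D_{M_1}(s^*)\ge\ln B .
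\]
Also, $|M_1|>\sum_{e\in M_1}\tilde p_e(s^*)\ge L-1$. So Lemma~\ref{lem:gauss} gives
\[
\Ad_L\le B\le\Psi(\Pr[X_{M_1}\ge L-1])\le\Psi(\Fix_{L-1}).
\]

For (2), put $c=-\Phi^{-1}(x)$, let $d$ be a large integer, and let $\varepsilon=c^2/(16d)$. Take $k$ consecutive copies of the $2\times2$ block of Example~\ref{ex:1} with $a=1/2-\varepsilon$, and set all other probabilities to $0$. Let $L=k+d+1$.

The positive edges of any line-up are contained in a line-up that plays some number $r$ of blocks boldly and the others safely. The latter reaches $L-1$ with probability $\Pr[\mathrm{Bin}(2r,a)\ge r+d]$. This is $0$ if $r<d$. Otherwise, by the Berry--Esseen theorem and the AM--GM inequality, it is at most
\[
\Phi\Big(-\frac{d+2r\varepsilon}{\sqrt{r/2}}\Big)+O(d^{-1/2})\le\Phi(-4\sqrt{d\varepsilon})+O(d^{-1/2})=x+O(d^{-1/2}).
\]

Now play boldly until the number of wins exceeds the number of completed blocks by $d+1$, and safely afterwards. During bold play, this excess is a random walk that moves up with probability $a^2$, moves down with probability $(1-a)^2$, and otherwise stays. As $k\to\infty$, it reaches $d+1$ with probability tending to $\big(\frac{1-2\varepsilon}{1+2\varepsilon}\big)^{2(d+1)}$. As $d\to\infty$, this tends to $\ee^{-c^2/2}=\Psi(x)$.
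\end{proof}

We have $\Fix_L\le\Fix_{L-1}$, and $\Psi(x)\sim2x\sqrt{\pi\ln(1/x)}$ as $x\to0$. Hence part (2) shows that the term $\ln(\ee/\Fix)$ in Theorem~\ref{thm:upper} is tight. The head start matters little when all line-ups are uncertain. If $X_M$ has variance at least $V\ge1$ for every line-up $M$, then~\eqref{eq:llt} gives $\Fix_{L-1}\le\Fix_L+O(V^{-1/2})$.

\section{Lower Bound and Hardness}

We first build a gadget in which keeping two options available amounts to solving an NP-hard problem. We then use one copy of it for additive hardness, and many copies for the bound $\sqrt{n\log n}$.

\subsection{Locks}

We reduce from the following problem, which is NP-complete~\cite{FHW}.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textsc{Two Disjoint Paths}\\[4pt]
\begin{tabular}{ll}
Input: & A digraph $(V,A)$ and distinct vertices $a_1,b_1,a_2,b_2$.\\
Question: & Are there vertex-disjoint paths from $a_1$ to $b_1$ and from $a_2$ to $b_2$?
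\end{tabular}
\end{minipage}}
\end{center}

By deleting arcs and adding loops, we may assume that $b_1$ and $b_2$ are exactly the vertices of out-degree $0$. The \emph{lock} of the instance is the following bipartite graph $H$.
\begin{itemize}
\item Every vertex in $V$ is an opponent. Every arc is a player, adjacent to its endpoints.
\item For each vertex $u\notin\{b_1,b_2\}$, there are $\deg^+(u)-1$ further opponents, called \emph{early}. They are adjacent to the arcs that leave $u$.
\item There are two further players: $g$, adjacent to $b_2$, and $g'$, adjacent to $a_1$.
\end{itemize}
Each side of $H$ has $k=|A|+2$ vertices. A \emph{start} is a matching of $H$ whose opponents are exactly the early ones. A start can be \emph{closed} if it extends to a perfect matching of $H$. It can be \emph{opened} if it extends to a perfect matching of $H-g-a_2$. A \emph{key} is a start that can be both closed and opened.

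\begin{lemma}\label{lem:lock}
The lock has a key if and only if the two disjoint paths exist.
\end{lemma}
\begin{proof}
A start leaves a set $Q$ of unused arcs, with exactly one arc leaving each vertex other than $b_1$ and $b_2$. Every such set arises from some start. Two of the weak components of $(V,Q)$ are trees, one directed towards $b_1$ and one towards $b_2$. Every other component has as many arcs as vertices.

For $u\ne u'$, the arcs of $Q$ can be matched onto $V\setminus\{u,u'\}$ if and only if each of the two trees contains one of $u$ and $u'$. Necessity follows by counting in each component. For sufficiency, root the trees at $u$ and $u'$, match each tree arc to its endpoint farther from the root, and match all other arcs to their tails.

Closing requires this condition for $\{a_1,b_2\}$, and opening requires it for $\{a_1,a_2\}$. Both hold exactly when $a_1$ lies in the tree of $b_1$ and $a_2$ lies in the tree of $b_2$. Such a set $Q$ contains the two paths. Conversely, two disjoint paths extend to such a set $Q$ by choosing the remaining arcs arbitrarily.
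\end{proof}

To \emph{put a lock between} a player $u$ and an opponent $v$, we add a new copy of $H$ and the two edges $ua_2$ and $gv$, which we call \emph{connectors}. Since $H$ is balanced, a matching that covers all of its vertices contains either both connectors, and opens the lock, or neither, and closes it.

\subsection{When Input Probabilities Are $0$, $1/2$ or $1$}

\begin{theorem}\label{thm:additive}
It is NP-hard to distinguish instances with $\Ad\ge5/8$ from instances with $\Ad\le1/2$, even if all probabilities lie in $\{0,1/2,1\}$.
\end{theorem}
\begin{proof}
Put a lock between a new player and a new opponent. The edges of $H$ have probability $1$ and the connectors have probability $1/2$. Add a reserve and a neutral opponent with probability $1/2$. All other probabilities are $0$, and $L=k+1$. The early opponents come first, then the neutral one, and then the rest.

If there is a key, play it and send the reserve against the neutral opponent. After a win, close the lock and reach the target. After a loss, open it, which gives $k-1$ certain wins, and play both connectors. This wins with probability $\frac12+\frac12\cdot\frac14=\frac58$.

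Suppose that there is no key, and fix a strategy. Its matches against the early opponents involve no randomness. If it loses the neutral match, it must win all the others, so it must open the lock and win both connectors. Hence, if the early matches are not a start that can be opened, the strategy wins with probability at most $1/2$. Otherwise they cannot be closed, so at most $k-1$ edges of $H$ are played. The strategy must then win two of three fair matches, which has probability at most $1/2$.
\end{proof}

\subsection{General Probabilities}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following properties.
\begin{itemize}
\item[(1)] For all sufficiently large $n$, some instance of size $n$ has $\Ad\ge c\sqrt{n\ln n}\cdot\Fix>0$.
\item[(2)] It is NP-hard to approximate $\Ad$ within a factor of $c\sqrt{n\ln n}$.
\end{itemize}
\end{theorem}

We design the instance in its tilted form, with a tilt so large that winning essentially means hitting $L$ exactly. A batch of $N$ fair coins makes this unlikely for a fixed line-up. A strategy can observe the coins and cancel their deviation, which gains a factor $\sqrt N$. For the extra factor we offer options that cancel atypical deviations, up to order $\sqrt{N\log N}$. Each option carries a bonus that offsets the rarity of its deviation. A line-up must bet on one option, whereas a strategy collects from all of them.

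\paragraph{Parameters.}
Let $H$ be a lock with $k$ players, and let $\gamma\ge k$ be an even integer that exceeds a sufficiently large absolute constant. Put
\[
N=\gamma^{10},\qquad\theta=N^6,\qquad J=\lfloor\log_2\gamma\rfloor,\qquad K=\big\lfloor\sqrt{N/(4J)}\big\rfloor .
\]
Let $\varphi(x)=\Pr[\mathrm{Bin}(N,1/2)=N/2+x]$, and define the \emph{bonuses} $\beta_j=\varphi(0)/\varphi(jK)$ for $1\le j\le J$. By Stirling's formula, $\varphi(x)=\Theta(N^{-1/2}\ee^{-2x^2/N})$ for integers $|x|\le N^{2/3}$. Since $JK^2\le N/4$, we have $\beta_j=O(\ee^{J/2})=O(\gamma^{3/4})$, and
\begin{equation}\label{eq:bonus}
1\le\beta_j\le\gamma,\qquad\beta_j\,\varphi(x)=\Theta(N^{-1/2})\quad\text{for all integers $x$ with }|x-jK|\le K .
\end{equation}

\paragraph{The Graph.}
We start with a bipartite \emph{skeleton} that has two parts.
\begin{itemize}
\item There are $K$ disjoint edges, called \emph{switches}.
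\item The \emph{selector} consists of a player $u^*$ and an opponent $v^*$, joined by $J$ internally disjoint paths. Path $j$ has $2m_j+3$ edges, where $m_j=jK\gamma^2$. Its $m_j$ edges in positions $3,5,\dots,2m_j+1$ are called \emph{plain}.
\end{itemize}
The plain edges are pairwise disjoint. The selector has exactly $J$ perfect matchings: \emph{option $j$} takes the odd edges of path $j$ and the even edges of all other paths.

Replace every edge of the skeleton that is not plain, including the switches, by a lock between its endpoints. Call the resulting graph $\Gamma$. We say that a matching \emph{uses} a replaced edge if it contains both of its connectors. Each side of $\Gamma$ has $W=O(kJ^2K\gamma^2)=o(N)$ vertices.

\paragraph{The Probabilities.}
Give each vertex $u$ of $\Gamma$ a potential $y_u$. It is $1$ for the endpoints of switches, $\gamma$ for the skeleton vertices of the selector, and $N^3$ for the vertices of locks. For an edge $e=uv$ of $\Gamma$, define $p_e$ by
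\[
1+(\theta-1)p_e=y_uy_v ,
\]
except that the right-hand side is multiplied by $\beta_j$ for the connector at $u^*$ on path $j$. All these values of $p_e$ lie in $[0,1]$, and the edges inside locks have $p_e=1$.

Add $N$ reserves and $N$ neutral opponents with probability $1/(\theta+1)$. All other probabilities are $0$. Thus $n=W+N\le2N$, and we set $L=W+N/2$. The opponents appear in four stages: the early opponents of all locks, the neutral opponents, the remaining opponents of the selector and its locks, and finally those of the switches and their locks.

\begin{lemma}\label{lem:instance}
Let $Z=\theta^{-L}\big(\frac{2\theta}{\theta+1}\big)^N\prod_{u\in\Gamma}y_u$. Then:
\begin{itemize}
\item[(1)] $\Fix=O(Z/\sqrt N)$;
\item[(2)] if $H$ has a key, then $\Ad=\Omega(JK\cdot Z/\sqrt N)$;
\item[(3)] if $H$ has no key, then $\Ad=O(Z/\sqrt N)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $s=\ln\theta$. For a line-up $M$, call a vertex of $\Gamma$ \emph{exposed} if no edge of $M\cap\Gamma$ covers it. Let $\beta(M)\le\gamma$ be the bonus of the connector of $M$ at $u^*$, or $1$ if there is none. By the choice of the probabilities,
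\begin{equation}\label{eq:weight}
\ee^{\Lambda_M(s)}=Z\,\beta(M)\prod_{u\text{ exposed}}y_u^{-1}.
\end{equation}
Under $\Pr_s$ the neutral matches are fair. Let $N/2+S$ of them be won, so that $S$ has distribution $\varphi$.

Call $M$ \emph{regular} if only endpoints of switches are exposed. A regular line-up uses some option $j$ and leaves some number $f\in\{0,\dots,K\}$ of switches unused. It has $W-f$ edges in $\Gamma$, and $\ee^{\Lambda_M(s)}=Z\beta_j$. Let $Y$ be the number of plain edges that it loses. Call the play \emph{typical} if no connector is lost and $|Y-jK|\le K/4$. In a typical play,
\begin{equation}\label{eq:score}
X-L=S-Y-f .
\end{equation}
Under $\Pr_s$, each connector is lost with probability at most $N^{-3}$. Each plain edge is lost with probability $(1-p_e)/\gamma^2$, where $p_e\le\gamma^2/\theta$. So $Y$ has mean $jK-o(1)$ and variance at most $JK$. By Chebyshev's inequality, the play is atypical with probability $O(J/K+N^{-2})=o(1/\gamma)$.

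\paragraph{Part 1.}
For a line-up $M$, Lemma~\ref{lem:tilt} gives $F(M)\le\ee^{\Lambda_M(s)}(\Pr_s[X=L]+1/\theta)$. The variable $S$ is independent of the results in $\Gamma$. So, whatever those results are, $X=L$ has conditional probability at most $\varphi(0)=O(N^{-1/2})$.

If $M$ is not regular, then $\ee^{\Lambda_M(s)}\le Z$ by~\eqref{eq:weight}, and we are done. If $M$ is regular and the play is typical, then $X=L$ requires $S=Y+f\ge(j-1)K$. By~\eqref{eq:bonus},
\[
F(M)\le Z\beta_j\Big(\varphi\big((j-1)K\big)+o(1/\gamma)\,\varphi(0)+1/\theta\Big)=O(Z/\sqrt N).
\]

\paragraph{Part 2.}
Play a key in every lock, and send the reserves against the neutral opponents. If $S\in I_j:=[jK+K/4,\ jK+3K/4]$ for some $1\le j\le J$, play option $j$ and observe $Y$. If $0\le S-Y\le K$, leave exactly $f=S-Y$ switches unused, and let the two endpoints of each unused switch play each other. The keys make all these choices feasible. In all other cases continue arbitrarily.

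Given $S\in I_j$, with $\Pr_s$-probability $1-o(1)$ we have $|Y-jK|\le K/4$ and no connector is lost. Then $0\le S-Y\le K$, and $X=L$ by~\eqref{eq:score}. The intervals $I_j$ are disjoint, so Lemma~\ref{lem:tilt} and~\eqref{eq:bonus} give
\[
\Ad\ge(1-o(1))\sum_{j=1}^JZ\beta_j\sum_{x\in I_j\cap\mathbb Z}\varphi(x)=\Omega(JK\cdot Z/\sqrt N).
\]

\paragraph{Part 3.}
Fix a strategy. By~\eqref{eq:weight} and Lemma~\ref{lem:tilt}, the probability that it wins with some lock vertex exposed is at most $Z\gamma/N^3$. Consider the remaining plays, if there are any. The first stage involves no randomness, so each lock receives the same start in all of them. This start is not a key, so it determines whether the lock is opened or closed. Hence all these plays contain the same connectors and the same number of edges inside locks.

Form a matching $M_0$ from the connectors and lock edges of one such play, all plain edges disjoint from these connectors, and a matching of the reserves to the neutral opponents. Draw in advance one result for each edge of $\Gamma$ and for each neutral opponent. In the plays under consideration, the strategy wins at most as many matches as $M_0$. Therefore $\Ad\le\Fix+Z\gamma/N^3$, and Part~1 applies.
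\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $JK=\Theta(\sqrt{N\ln N})$. For (1), use the lock of the digraph with the two arcs $(a_1,b_1)$ and $(a_2,b_2)$, which has a key. Take the largest even $\gamma$ with $4\gamma^{10}\le n$, and pad the instance to size $n$ as in Section~\ref{sec:model}. Then $N=\Theta(n)$, and parts (1) and (2) of Lemma~\ref{lem:instance} give the ratio.

For (2), take the lock of an arbitrary instance of \textsc{Two Disjoint Paths} and $\gamma=O(k)$. The probabilities and the number $Z$ are rational and computable in polynomial time. By Lemma~\ref{lem:lock} and parts (2) and (3) of Lemma~\ref{lem:instance}, the values of $\Ad/Z$ for yes-instances and no-instances are separated by a factor $\Omega(\sqrt{n\ln n})$.
\end{proof}

\section{Approximation Algorithm for Adaptive Team Order}

By Theorem~\ref{thm:upper}, a line-up within a constant factor of $\Fix$ is enough to match Theorem~\ref{thm:lower}. We obtain one from Lemma~\ref{lem:local} by the standard method of rounding and exact matching (see, e.g.,~\cite{LY}). Given polynomially bounded integer edge weights, a perfect matching of prescribed total weight can be found, if one exists, in randomized polynomial time~\cite{MVV}. By packing several weights into one, we can prescribe the totals of three weight functions at once.

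\begin{theorem}\label{thm:alg}
There is a randomized polynomial-time algorithm that, with probability at least $2/3$, returns a line-up $M$ with $F(M)=\Omega\big(\Ad/\sqrt{n\ln(8n)}\big)$.
\end{theorem}
\begin{proof}
We may assume that $\Fix>0$. Let $p_{\min}$ be the smallest positive probability. The algorithm collects the following candidates.
\begin{itemize}
\item It takes a line-up that maximizes $\sum_{e\in M}p_e$.
\item It considers all multiples $s$ of $\ln(1+1/n)$ in $[0,\,1+\ln(2n/p_{\min})]$. For each of them, it rounds $w_e$, $\tilde p_e$ and $\tilde p_e(1-\tilde p_e)$ to multiples of $1/(8n)$, with error at most $1/(8n)$. For each attainable triple of rounded totals, it takes a line-up with these totals.
\end{itemize}
There are polynomially many candidates, and by repetition all of them are found with probability at least $2/3$. The algorithm evaluates them by dynamic programming~\cite[Proposition~1]{AGLP} and returns the best. By Theorem~\ref{thm:upper}, it suffices to show that some candidate wins with probability $\Omega(\Fix)$.

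Let $M^*$ be an optimal line-up. If its mean is at least $L-1/2$, then so is the mean of the first candidate. Lowering the probabilities of that candidate until its mean equals $L-1/2$, and applying Lemma~\ref{lem:local} with $s=0$, shows that it wins with probability $\Omega(1)$.

Otherwise $\Lambda_{M^*}'(0)<-1/2$. Since $M^*$ has at least $L$ positive edges, $\Lambda_{M^*}'(s)\ge-1/2$ for $s\ge\ln(2n/p_{\min})$. Between consecutive values of $s$, this derivative grows by at most $1/4$. So $|\Lambda_{M^*}'(s)|\le1/2$ for one of the values considered. At this $s$, let $M$ be the candidate with the same rounded totals as $M^*$. Its values of $\Lambda$, $\Lambda'$ and $v$ differ from those of $M^*$ by at most $1/4$. Lemma~\ref{lem:local} applies to both, and gives $F(M)=\Omega(F(M^*))$.
\end{proof}

\section{Conclusion}

We have determined how much a team can gain by watching the score. In the worst case the gain is a factor $\Theta(\sqrt{n\log n})$, and this is also the best approximation ratio achievable in randomized polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. By Theorem~\ref{thm:upper}, such a large factor requires $\Fix\le n^{-\Omega(n)}$. For teams with a realistic chance, the relevant bound is the curve $\Psi$, which does not depend on the size of the teams.

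Several questions remain. We have not determined the exact trade-off between $\Ad_L$ and $\Fix_L$ without the head start of one win. Our hardness proofs rely on the prescribed order of the opponents, so the complexity is open when the team may also schedule the matches. It would also be interesting to know whether \textsc{Adaptive Team Order} is PSPACE-complete.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:local}}

\begin{proof}
Write $X=X_M$, $v=v_M(s)$ and $\sigma=\sigma_M(s)$. The identity in Lemma~\ref{lem:tilt} also holds for a fixed matching, so $F(M)=\ee^{\Lambda_M(s)}Q$, where
\[
Q=\sum_{j\ge0}\ee^{-sj}\,\Pr_s[X=L+j].
\]
Clearly $Q\le1$. By~\eqref{eq:llt}, every point probability is $O(1/\sigma)$, so $Q=O(1/(\min\{s,1\}\sigma))$ for $s>0$. These two bounds give the upper estimate.

For the lower estimate, recall that $|\Ex_s[X]-L|\le3/4$. Let $v_0$ be a sufficiently large constant. If $v\ge v_0$, then~\eqref{eq:llt} gives $\Pr_s[X=L+j]=\Omega(1/\sigma)$ for $0\le j\le\sigma$. Summing over $0\le j\le\min\{\sigma,1/s\}$, with $1/0=\infty$, gives the required bound.

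If $v<v_0$, Cantelli's inequality shows that $\Pr_s[X\ge L]$ and $\Pr_s[X\le L]$ are both at least $1/(1+16v_0)$. By Chebyshev's inequality, at least half of each of these probabilities lies within a constant distance of $L$. So there are integers $k\le L\le k'$ that each have probability $\Omega(1)$. By unimodality, $Q\ge\Pr_s[X=L]=\Omega(1)$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:gauss}}

\begin{proof}
Let $C$ be the infimum in the statement. If $\Ex[X]\ge k$, then $\Pr[X\ge k]\ge1/2$ and there is nothing to prove. So let $\Ex[X]<k$, in which case $0<C<1$. Craig's formula~\cite{Craig} states that $\pi\,\Phi(-x)=\int_0^{\pi/2}\exp(-x^2/(2\cos^2\alpha))\,d\alpha$ for $x\ge0$. Hence it suffices to show that
\begin{equation}\label{eq:craig}
\pi\,\Pr[X\ge k]\ge\int_0^{\pi/2}C^{1/\cos^2\alpha}\,d\alpha .
\end{equation}
We integrate along a path of steepest descent.

\paragraph{The path.}
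Let $p_1,\dots,p_m$ be the parameters of $X$, and put
\[
G(z)=\prod_j(1-p_j+p_jz),\qquad\Lambda(\zeta)=\sum_j\log(1-p_j+p_j\ee^\zeta)-k\zeta\qquad(|\Im\zeta|<\pi),
\]
with the principal logarithm. For $0<t<\pi$ we have $\Im\Lambda'(s+\ii t)>0$, because each map $z\mapsto p_jz/(1-p_j+p_jz)$ preserves the upper half-plane. So $\Im\Lambda(s+\ii t)$ increases in $s\in\mathbb R$ from $-kt$ to $(m-k)t$, and it has a unique zero $s(t)$. The quotient $\Im\Lambda(s+\ii t)/t$ extends smoothly to $t=0$ with value $\Lambda'(s)$, and $\Lambda''(s)>0$. By the implicit function theorem, $s(t)$ is smooth on $[0,\pi)$, and $s(0)>0$ is the real minimizer of $\Lambda$.

Put $z(t)=\ee^{s(t)+\ii t}$ and $g(t)=G(z(t))z(t)^{-k}$. Then $g$ is real and positive, and $g(0)=C$. From $(\ln g)'=(s'+\ii)\Lambda'$ we get $(\ln g)'=-(1+(s')^2)\Im\Lambda'<0$ for $t>0$, so $g$ decreases. Finally, let $\alpha(t)=\arg(z(t)-1)$. Then $\alpha(0)=0$ and $t\le\alpha(t)<\pi$.

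\paragraph{A bound along the path.}
We show that
\begin{equation}\label{eq:ray}
g(t)\ge C^{1/\cos^2\alpha(t)}\qquad\text{whenever }0<\alpha(t)<\pi/2 .
\end{equation}
Fix such a $t$, and write $z=z(t)$ and $\alpha=\alpha(t)$. On the ray from $1$ through $z$, the point $w$ with argument $\psi\in[0,\alpha)$ has $|w|=\sin\alpha/\sin(\alpha-\psi)$ and $\Re w\ge1$. Define
\[
\chi(\psi)=\ln\Re w-\cos^2\alpha\,\ln|w|=\ln\cos\psi+\sin^2\alpha\,\ln|w| .
\]
Then $\chi(0)=0$ and $\chi''(\psi)=|w|^2-1/\cos^2\psi\ge0$. The points $1-p_j+p_jz$ lie on this ray. Their arguments $\psi_j$ belong to $[0,t]$ and sum to $kt$, by the definition of $s(t)$. Convexity gives $\chi(\psi_j)\le(\psi_j/t)\chi(t)$, and so $\sum_j\chi(\psi_j)\le k\chi(t)$. This says that
\[
\ln\big(G(\Re z)(\Re z)^{-k}\big)\le\cos^2\alpha\,\ln g(t).
\]
Since $\Re z\ge1$, the left-hand side is at least $\ln C$. This proves~\eqref{eq:ray}.

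\paragraph{The integral.}
For any closed curve that winds once around both $0$ and $1$,
\[
\Pr[X\ge k]=\frac1{2\pi\ii}\oint G(z)z^{-k}\frac{dz}{z-1}.
\]
Let $\pi/2<T<\pi$. Take the path $z(t)$ for $0\le t\le T$, continue along the circle $|z|=|z(T)|$ to the negative real axis, and close the curve by reflection. On the circular part, $|G(z)z^{-k}|\le g(T)\le1$ and $|z|\le|z-1|$. Therefore
\[
\pi\,\Pr[X\ge k]\ge\int_0^Tg(t)\alpha'(t)\,dt-(\pi-T).
\]
For $0<y\le C$, define $a(y)\in[0,\pi/2)$ by $y=C^{1/\cos^2a(y)}$. By~\eqref{eq:ray}, $\alpha(t)\ge a(g(t))$ for all $t$. Also $\alpha(T)>\pi/2$. Integration by parts gives
\[
\int_0^Tg\alpha'\,dt=g(T)\alpha(T)-\int_0^T\alpha g'\,dt\ge\int_0^Ca(y)\,dy=\int_0^{\pi/2}C^{1/\cos^2\alpha}\,d\alpha .
\]
Letting $T\to\pi$ proves~\eqref{eq:craig}.
\end{proof}

\end{document}
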